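# Rank $r$ Acts Convex Within Radius $r$: Gaussian Minimax Rates for All Policy Classes and Norms, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank constraint is partly invisible to the data. We determine, up to powers of the logarithm of the dimension, the minimax regret of selecting among finitely many policies whose values are linear in a rank-$r$ matrix observed in isotropic Gaussian noise. The result covers every policy class, dimension, rank and parameter radius. To the same precision, it gives the minimax risk of low-rank matrix denoising in every norm.

The rate is the larger Fano packing bound of two sets: the model itself, and its convex relaxation cut off at Frobenius radius $r$. Either set alone can miss the rate by a power of the dimension. When the parameter radius is unbounded, the rate is also the smallest Gaussian mean of a norm that dominates the loss on matrices of rank at most $2r$. In that regime the rank constraint saves only logarithmic factors for any class of at most $\exp(r^2)$ policies.

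The characterization extends to block-sparse low-rank cones. Under separable Fisher geometry, it gives the order of the oracle-local regret at every strictly positive center of an equivariant sparse low-rank MDP model, again up to logarithms.

## 1 Introduction

A rank constraint is partly invisible to the data. A random matrix of rank $r$ can have a full-rank mean, and a policy value can depend on that mean while noise hides the low-rank factors. We measure how far this effect reaches. Together with ordinary packing, it accounts for the difficulty of policy selection up to logarithms.

Anonymous (2027) shows that local policy selection in a structured MDP converges to the Gaussian game

$$Z\sim\mathcal N(\theta,I),\qquad \theta\in\mathcal K\cap R\mathbb B,\qquad L(\theta,\pi)=\max_{\pi'}\langle\gamma_{\pi'}-\gamma_\pi,\theta\rangle. \tag{1}$$

Here $\mathcal K$ is a nonconvex cone of sparse low-rank perturbations, and the $\gamma_\pi$ are the gradients of the tied policies. For two policies, that paper bounds the value within a factor that grows with $R$. For more policies it supplies a numerical method whose cost may be exponential. It leaves open which geometric quantity gives the value.

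**Main result: two packings determine the game.** Let $\mathsf F(A)$ be the Fano packing bound of a set $A$, with distances measured by policy-value contrasts. For the rank-$r$ cone, up to logarithmic factors,

$$\boxed{\text{minimax regret}\ \approx\ \max\Big\{\mathsf F(\mathcal K\cap R\mathbb B),\ \ \mathsf F\big(\operatorname{conv}(\mathcal K\cap R\mathbb B)\cap r\mathbb B\big)\Big\}.} \tag{2}$$

The same expression gives the minimax error of estimating $\theta$ in an arbitrary norm. Choosing one good policy is therefore nearly as hard as estimating all policy contrasts at once.

**Companion result: a projection is nearly optimal.** For each loss there is a norm $N$ such that the $N$-nearest feasible point to $Z$ attains (2), up to logarithms. The norm solves a convex variational problem that involves no priors or decision rules.

**Consequences for policy classes.** At $R=\infty$, rank $r$ improves on the unconstrained regret by a factor of at most $\max\{1,\sqrt{\log\#\Pi}/r\}$, up to logarithms. Explicit classes attain this factor. The formula also shows that the $\sqrt{d/r}$ separation in Anonymous (2027) shrinks as $R$ grows and is at most logarithmic once $R\ge\sqrt{d/r}$.

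**Relation to earlier work.** Without constraints, the regret has the order of the Gaussian width (Yang & Yuan, 2026). For convex reward classes, Di et al. (2026) characterize offline sample complexity by a decision entropy. Low-rank estimation is well understood in Frobenius and other unitarily invariant norms (Candès & Plan, 2011; Ma & Wu, 2015), but a policy class rarely induces such a norm. Mixture priors are known to be needed for linear functionals on nonconvex sets (Cai & Low, 2004). To our knowledge, no characterization for rank constraints under an arbitrary loss norm was available.

## 2 Rank cones and the value of the Gaussian game

Let $E=\bigoplus_{\rho=1}^m\mathbb R^{a_\rho\times b_\rho}$, with Euclidean norm $|\cdot|$ and unit ball $\mathbb B$. Put $D=\dim E$ and $\Lambda=\log(eD)$. Fix ranks $1\le r_\rho\le\min(a_\rho,b_\rho)$ and $R\in(0,\infty]$, and set

$$\mathcal K=\{\theta:\operatorname{rank}\theta_\rho\le r_\rho\ \text{for all }\rho\},\qquad \mathcal K_R=\mathcal K\cap R\mathbb B.$$

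An unconstrained nuisance vector is a block with one row. We observe $Z=\theta+g$, where $g$ is standard Gaussian in $E$.

A finite policy class $\Pi$ with gradients $\gamma_\pi\in E$ defines

$$h(x)=\max_\pi\langle\gamma_\pi,x\rangle,\qquad \|x\|=h(x)+h(-x).$$

The seminorm $\|x\|$ is the largest contrast between two policy values. The selection and estimation risks are

$$\mathfrak R=\inf_{\hat\pi}\sup_{\theta\in\mathcal K_R}\mathbb E L(\theta,\hat\pi),\qquad \mathfrak E=\inf_{\hat\theta}\sup_{\theta\in\mathcal K_R}\mathbb E\|\hat\theta-\theta\|.$$

Rules may be randomized. Throughout, $c$ and $C$ are positive universal constants.

### 2.1 Two geometric quantities

For $A\subseteq E$, define the *Fano bound*

$$\mathsf F(A)=\sup\big\{\varepsilon:\ \text{for some integer }k\ge1,\ A\cap\sqrt k\,\mathbb B\text{ has }2^k\text{ points at pairwise }\|\cdot\|\text{-distance}\ge\varepsilon\big\},$$

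with $\sup\varnothing=0$. Write $\|\cdot\|_*$ for the nuclear norm and put

$$|x|_{\boldsymbol r}^2=\sum_\rho\max\{|x_\rho|^2,\ \|x_\rho\|_*^2/r_\rho\}.$$

This norm equals $|\cdot|$ on $\mathcal K$. Grouping singular values $r_\rho$ at a time shows that its ball of radius $R$ lies between $\operatorname{conv}\mathcal K_R$ and $2\operatorname{conv}\mathcal K_R$. The *convex core* and the combined Fano bound are

$$\mathcal C_R=\{x:\ |x|_{\boldsymbol r}\le R,\ |x_\rho|\le r_\rho\text{ for all }\rho\},\qquad \mathsf F_R=\max\{\mathsf F(\mathcal K_R),\mathsf F(\mathcal C_R)\}.$$

For one block and $R=\infty$, the core is the whole Frobenius ball of radius $r$.

The second quantity is the *surrogate width*

$$\mathsf S=\inf_N\Big\{\mathbb EN(g)+\sup_{x\in\mathcal K_R-\mathcal K_R}\big(\|x\|-N(x)\big)\Big\}, \tag{3}$$

where $N$ ranges over norms on $E$. At $R=\infty$, this is the infimum of $\mathbb EN(g)$ over norms that dominate $\|\cdot\|$ on $\mathcal K-\mathcal K$.

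### 2.2 The characterization

**Theorem 2.1 (Value on rank cones).** *For all block sizes, ranks, radii and finite policy classes,*

$$\boxed{c\Lambda^{-3}\,\mathsf F_R\ \le\ \mathfrak R\ \le\ \mathfrak E\ \le\ 2\mathsf S\ \le\ C\Lambda^{3/2}\,\mathsf F_R.} \tag{4}$$

*With $\mathfrak R$ omitted, the same chain holds for every seminorm $\|\cdot\|$ on $E$.*

**The rule.** Take a norm $N$ that nearly attains (3). Compute $\hat\theta\in\arg\min_{\theta\in\mathcal K_R}N(Z-\theta)$ and select a policy optimal for $\hat\theta$. Its regret and estimation risk are at most twice the expression in braces in (3).

**Why the core appears.** Duality turns a large surrogate width into a subgaussian random element of $\mathcal K_R-\mathcal K_R$ with large expected seminorm. We repeatedly halve the information available about this element and find a scale at which much value is lost. At that scale, the conditional means are means of subgaussian low-rank matrices. Such a mean is within distance $Cr\sqrt\Lambda$ of a low-rank matrix. This gives the upper bound.

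For the lower bound, we imitate each such mean, after a logarithmic shrinkage, by a random low-rank matrix. The imitation leaks no more information than a Gaussian shift of comparable size. Fano's inequality would not suffice here, because well-separated parameters can share an optimal policy.

## 3 When rank helps

This section concerns a single block. Let $w=\mathbb Eh(g)$, the order of the unconstrained regret.

**Theorem 3.1 (The $\exp(r^2)$ threshold).** *If $R=\infty$ and $\#\Pi\ge2$, then*

$$\boxed{c\Lambda^{-5/2}\,w\,\min\Big\{1,\frac r{\sqrt{\log\#\Pi}}\Big\}\ \le\ \mathfrak R\ \le\ 2w.} \tag{5}$$

**Proposition 3.2 (A sharp family).** *Consider $d\times d$ matrices with $d=kn\ge r$ and $R=\infty$. Let $\Pi=\{\pm1\}^k$ and $\gamma_\pi=n^{-1/2}\operatorname{diag}(\pi_1I_n,\dots,\pi_kI_n)$. Then, for every $\varrho>0$,*

$$w\asymp k,\qquad \mathfrak R\le16r\sqrt k,\qquad \mathsf F(\mathcal K)\le C\sqrt{rk/n},\qquad \mathsf F(\varrho\mathbb B)\asymp\sqrt k\min\{\varrho,\sqrt k\}.$$

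This family has regret $\sqrt k\min\{r,\sqrt k\}$ up to logarithms, which has three consequences.

- The lower bound in (5) is attained up to logarithms.
- For large $n$, packing the rank cone alone misses the regret by a power of $d$.
- Taking $n=k=r^4$ shows that the core radius $r$ cannot be replaced by any other power of $r$.

The core alone is also insufficient. For $r=1$ and Frobenius loss its Fano bound is at most $2$, while $\mathfrak E\ge c\sqrt d$ because $\mathcal K$ contains a $d$-dimensional subspace.

**Corollary 3.3 (Two applications).** *For $d\times d$ matrices with $d\ge2$, the following hold up to powers of $\Lambda$.*

1. *If the gradients are all permutation matrices and $R=\infty$, the regret is $\sqrt d\min\{r,\sqrt d\}$.*
2. *If $R\ge1$, the gradients $\pm d^{-1/2}I_d$ have regret $\min\{1,R\sqrt{r/d}\}$. The gradients $\pm r^{-1/2}\operatorname{diag}(I_r,0)$ have regret $1$.*

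Part 1 is the problem of assigning $d$ units to $d$ positions. There, low rank stops helping near $r=\sqrt d$, although the model still has only about $d^{3/2}$ parameters. Part 2 treats the diffuse and concentrated gradients of Anonymous (2027).

## 4 Support budgets and structured MDPs

Fix a set $B$ of blocks and an integer $s\ge1$. Let $\Sigma_u$ consist of the vectors with at most $u$ nonzero blocks in $B$. Define $\mathfrak R^s,\mathfrak E^s,\mathsf S^s$ as before, with parameter set $\mathcal K_R\cap\Sigma_s$.

Sparsity contributes a second convex set. Let $\mathcal L$ consist of the $x$ supported on $B$ such that

$$|x|_{\boldsymbol r}\le R,\qquad \max_\rho|x_\rho|\le1,\qquad \sum_\rho|x_\rho|\le s,\qquad \sum_\rho|x_\rho|_{\boldsymbol r}\le R\sqrt s.$$

**Theorem 4.1 (Value on sparse rank cones).** *Put $\mathsf F_R^s=\max\{\mathsf F(\mathcal K_R\cap\Sigma_s),\mathsf F(\mathcal C_R\cap\Sigma_s),\mathsf F(\mathcal L)\}$. Then*

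$$\boxed{c\Lambda^{-9/2}\,\mathsf F^s_R\le\mathfrak R^s\le\mathfrak E^s\le2\mathsf S^s\le C\Lambda^{3/2}\,\mathsf F^s_R.} \tag{6}$$

Call a Fisher form *separable* if it has no cross-block terms and equals $\operatorname{tr}(x_\rho^\top P_\rho x_\rho Q_\rho)$ on each nontrivial block, with $P_\rho,Q_\rho\succ0$. Anonymous (2027) uses the same hypothesis for its two-policy width formula.

**Corollary 4.2 (Oracle-local MDP regret).** *In the equivariant sparse low-rank model of Anonymous (2027), fix a strictly positive center with separable Fisher form and a radius $R<\infty$. The limiting oracle-local minimax regret lies between $c\Lambda^{-9/2}\mathsf F_R^s$ and $C\Lambda^{3/2}\mathsf F^s_R$. Here $\mathsf F^s_R$ is computed from the whitened tangent cone and the tied gradients.*

*If the Fisher form only lies between a separable form $\mathcal I'$ and $\kappa^2\mathcal I'$, the same bounds hold in the geometry of $\mathcal I'$, with the lower bound divided by $\kappa$.*

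## 5 Related work, scope, and conclusion

**Nearest results.**

| Earlier work | What it covers | What is added here |
|---|---|---|
| Anonymous (2027) | Gaussian limit; two-policy bounds at fixed radius | All policy classes and radii |
| Yang & Yuan (2026) | Gaussian width without constraints | Rank and support constraints |
| Di et al. (2026) | Convex classes; unions reduced to a Bayesian aggregation term | A geometric formula for nonconvex rank cones |
| Candès & Plan (2011); Ma & Wu (2015) | Frobenius and unitarily invariant losses | Arbitrary norms |
| Juditsky & Nemirovski (2020) | Near-optimal polyhedral estimates on special convex sets | Near-optimal projections on rank cones |

**Borrowed ideas.** Lemma B.3 is an elementary relative of the measure decompositions of Austin (2018) and Eldan (2020). Recursive compression of posterior information also drives the convex theory of Di et al. (2026). Proposition B.5 uses a separation argument in the manner of Strassen (1965). The overlap calculation in Proposition D.2 is the second-moment method for spiked matrices, as in Perry et al. (2018). Lemma D.1 adds truncation to the Gaussian-width lower bound in Yang & Yuan (2026).

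**Scope.** Theorems 2.1 and 4.1 are nonasymptotic, but they assume isotropic Gaussian noise and known ranks, budgets and radius. The logarithmic exponents are not optimized. No efficient algorithm is claimed for finding $N$ or projecting in it. The MDP corollary inherits the fixed-dimensional oracle limit of Anonymous (2027).

**Conclusion.** Up to logarithms, the difficulty of a rank-$r$ Gaussian model has two sources. One is the number of distinguishable low-rank parameters. The other is the full-rank means that low-rank mixtures can imitate, and these extend to radius $r$.

## A Notation, standard facts, and proof map

A set $A$ is *balanced* if $\lambda A\subseteq A$ for $|\lambda|\le1$. We write $\operatorname{Ent}$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information, both in nats, and set $1/\infty=0$. The loss satisfies

$$L(0,\pi)=0,\qquad |L(x,\pi)-L(y,\pi)|\le\|x-y\|. \tag{7}$$

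A random vector $X$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle a,X-\mathbb EX\rangle}\le e^{\sigma^2|a|^2/2}$ for all $a$. It need not be centered. All subgaussian vectors below take finitely many values. Orthogonal projections preserve the property, and conditional expectations of $g$ are $1$-subgaussian by Jensen's inequality.

We use the following standard facts. For (S1), see Khribch & Chérief-Abdellatif (2026, Lemma 1). For background on (S2)–(S5), see Vershynin (2018).

- **(S1)** If $X$ is centered and $1$-subgaussian, then $\mathbb E|\mathbb E[X\mid V]|^2\le2I(X;V)$.
- **(S2)** If $X$ is $\sigma$-subgaussian and an event $A$ has probability $p>0$, then $|\mathbb E[X\mid A]-\mathbb EX|\le\sigma\sqrt{2\log(1/p)}$.
- **(S3)** If $\mathbb P(\langle u,X-\mathbb EX\rangle\ge y)\le e^{1-y^2/4}$ for all unit $u$ and $y>0$, then $X$ is $\sigma_0$-subgaussian for a universal $\sigma_0\ge1$.
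- **(S4)** A $\sigma$-subgaussian $k\times k$ matrix satisfies $\mathbb E\|X-\mathbb EX\|_{\rm op}\le C\sigma\sqrt k$.
- **(S5)** For a seminorm $N$ and independent signs $\epsilon$, we have $\mathbb EN(\epsilon)\le\sqrt{\pi/2}\,\mathbb EN(g)$ and $\mathbb EN(g)^2\le4(\mathbb EN(g))^2$. For a standard Gaussian matrix $G$ with $q$ columns, $\mathbb E\|TG\|_{\rm op}\le|T|+\sqrt q\|T\|_{\rm op}$.
- **(S6)** Write $\mathsf K(\mu)=\mathrm{KL}(\mu*\mathcal N(0,I)\,\|\,\mathcal N(0,I))$. The chi-square bound gives $\mathsf K(\mu)\le\log\mathbb Ee^{\langle\theta,\theta'\rangle}$ for independent $\theta,\theta'\sim\mu$.

Appendix B concerns arbitrary balanced sets. Appendices C and D prove the upper and lower halves of Theorem 2.1. Appendices E and F prove the results of Sections 3 and 4.

## B Information descent on balanced sets

### B.1 Packings and information-limited regret

**Lemma B.1 (Packing calculus).** *Let $A$ and $A_i$ be balanced, and let $\lambda\ge1$.*

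*(a) Every $x\in A$ satisfies $\|x\|\le\max\{1,|x|\}\mathsf F(A)$.*

*(b) The set $\lambda(A\cap\sqrt k\mathbb B)$ is covered by fewer than $2^k$ balls of $\|\cdot\|$-radius $\lambda\mathsf F(A)$.*

*(c) Suppose every $x\in A$ is a sum $x_1+\dots+x_n$, with $n\le15$, $x_i\in\lambda A_i$ and $|x_i|\le|x|$. Then $\mathsf F(A)\le C\lambda\max_i\mathsf F(A_i)$.*

*Proof.* For (a), use the two points $\pm x/\max\{1,|x|\}$. For (b), take a maximal subset with pairwise distances strictly greater than $\lambda\mathsf F(A)$.

For (c), consider $2^k$ points in $A\cap\sqrt k\mathbb B$. If $k<15$, apply (a) to each $x_i/\lambda$. Otherwise put $j=\lfloor k/15\rfloor\ge k/30$, so that $x_i\in6\lambda(A_i\cap\sqrt j\mathbb B)$. Cover these sets by (b). There are fewer than $2^k$ combinations of balls, so two points share a combination. Their distance is at most $12n\lambda\max_i\mathsf F(A_i)$. ∎

For a finitely valued random vector $M$, define

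$$f_M(t)=\sup\{\mathbb E\langle\gamma_W,M\rangle:\ W\text{ a random policy with }I(W;M)\le t\}.$$

Let $\mathsf J(A)$ be the supremum of

$$\mathbb Eh(M)-f_M(t)=\inf_{I(W;M)\le t}\mathbb EL(M,W)$$

over all $t\ge1/8$ and finitely valued $M\in A$ with $\mathbb E|M|^2\le8t$.

**Lemma B.2.** *Let $A$ be balanced, $x\in A$ and $\lambda\ge1$. Then*

$$\mathsf J(\lambda A)\le\lambda\mathsf J(A),\qquad \|x\|\le4\max\{1,|x|\}\mathsf J(A),\qquad \mathsf J(A)\le12\mathsf F(A).$$

*Proof.* The first inequality follows by replacing $M$ with $M/\lambda$.

For the second, rescale so that $|x|\le1$. Take $M=\epsilon x$ with a random sign $\epsilon$, and $t=1/8$. Then $\mathbb Eh(M)=\|x\|/2$. If $x\neq0$ and $I(W;M)\le1/8$, then (S1) shows that $\eta=\mathbb E[\epsilon\mid W]$ has $\mathbb E|\eta|\le1/2$. Since $\eta$ is centered,

$$\mathbb E\langle\gamma_W,M\rangle\le\mathbb Eh(\eta x)=\tfrac12\mathbb E|\eta|\,\|x\|\le\|x\|/4.$$

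For the third, we quantize $M$. If $|M|\le12$, put $k=0$ and $\hat M=0$. Otherwise put $k=\lceil|M|^2/144\rceil$, and let $\hat M$ be a nearest center from Lemma B.1(b) with $\lambda=12$. In both cases $\|M-\hat M\|\le12\mathsf F(A)$. Also $\mathbb Ek\le\mathbb E|M|^2/72\le t/9$.

Give weight $19/20$ to the outcome $k=0$, and weight $4^{-k}/20$ to each center of level $k\ge1$. These weights sum to at most one, so

$$\operatorname{Ent}(\hat M)\le\log(20/19)+(\log80)\,\mathbb Ek\le t.$$

A policy optimal for $\hat M$ is therefore admissible. By (7), its regret is at most $12\mathsf F(A)$. ∎

### B.2 Subgaussian cells and descent

**Lemma B.3 (Subgaussian cells).** *For every finitely valued $X$ there is a function $V$ of $X$ such that every conditional law of $X$ given $V$ is $\sigma_0$-subgaussian, and*

$$4\operatorname{Ent}(V)\le\mathbb E|\mathbb E[X\mid V]|^2.$$

*Proof.* Among the finitely many partitions of the support, maximize $\mathbb E|\mathbb E[X\mid V]|^2-4\operatorname{Ent}(V)$. Comparison with the trivial partition gives the displayed inequality.

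Let $A$ be a cell and let $A'\subset A$ have conditional probability $p\in(0,1)$. Write $m_A$ and $m_{A'}$ for their means. Splitting off $A'$ raises the first term by at least $\mathbb P(A)p|m_{A'}-m_A|^2$. It raises the entropy by at most $\mathbb P(A)p\log(e/p)$. By maximality,

$$|m_{A'}-m_A|^2\le4\log(e/p).$$

Apply this to $A'=A\cap\{\langle u,X-m_A\rangle\ge y\}$ and use (S3). ∎

Define the *subgaussian hull*

$$A^\flat=\{\mathbb EY:\ Y\text{ is }\sigma_0\text{-subgaussian with values in }A\}.$$

It is balanced if $A$ is balanced, and it equals $A$ if $A$ is convex.

**Proposition B.4 (Descent).** *If $A$ is balanced and $X\in A$ is symmetric and $1$-subgaussian, then*

$$\boxed{\mathbb E\|X\|\le C\Lambda\,\mathsf J(A^\flat).}$$

*Proof.* Let $t\ge1$ and $I(W;X)\le t$. Apply Lemma B.3 to each conditional law of $X$ given $W$, and put $M=\mathbb E[X\mid W,V]\in A^\flat$. By (S1) and the chain rule,

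$$\mathbb E|M|^2\le2t+2\operatorname{Ent}(V\mid W)\le2t+\tfrac12\mathbb E|M|^2.$$

Hence $\mathbb E|M|^2\le4t$, and

$$\mathbb E\langle\gamma_W,X\rangle=\mathbb E\langle\gamma_W,M\rangle\le\mathbb Eh(M)\le f_M(t/2)+\mathsf J(A^\flat).$$

Since $\mathbb E[X\mid M]=M$, a policy drawn from $M$ earns the same expected value against $X$ as against $M$. Data processing gives $f_M\le f_X$. Therefore

$$f_X(t)\le f_X(t/2)+\mathsf J(A^\flat).$$

At $t=1$, use $\mathbb EM=0$, (7) and Lemma B.2 instead. They give $\mathbb Eh(M)\le\mathbb E\|M\|\le12\mathsf J(A^\flat)$. By induction, $f_X(2^n)\le(12+n)\mathsf J(A^\flat)$.

It remains to bound the number of scales. Choose a maximal $1/4$-separated family of gradients in the norm whose unit ball is $\operatorname{conv}\{\gamma_\pi-\gamma_{\pi'}\}$, defined on the span of that set. By volume comparison, the family has at most $9^D$ members. For each $x$, its best member has regret at most $\|x\|/4$. Symmetry gives $\mathbb Eh(X)=\mathbb E\|X\|/2$, so $f_X(3D)\ge\mathbb E\|X\|/4$. Take $n=\lceil\log_2 3D\rceil$. ∎

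### B.3 Duality for the surrogate width

**Proposition B.5.** *For any closed balanced parameter set $\Theta$, the corresponding quantities satisfy $\mathfrak R\le\mathfrak E\le2\mathsf S$. With $\mathcal D=\Theta-\Theta$,*

$$\mathsf S\le C\Lambda\,\mathsf F(\mathcal D^\flat). \tag{8}$$

*Proof.* By (7), a policy optimal for $\hat\theta$ has regret at most $\|\hat\theta-\theta\|$. A measurably selected $N$-nearest point of $\Theta$ satisfies $N(\hat\theta-\theta)\le2N(g)$. These two facts give the first assertion.

For (8), note that the infimum in (3) is unchanged if seminorms are allowed. Assume $\mathsf S>0$ and fix $0<u<\mathsf S/2$.

*Step 1: a dual distribution.* The seminorms with $\mathbb EN(g)\le u$ are uniformly Lipschitz, so they form a convex set that is compact under pointwise convergence. Each admits an $x\in\mathcal D$ with $\|x\|-N(x)>u$. By compactness, finitely many points $x_i$ suffice. The minimax theorem then gives probabilities $p_i$ such that

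$$\sum_ip_i\big(\|x_i\|-N(x_i)\big)>u\qquad\text{whenever }\mathbb EN(g)\le u.$$

Discard indices with $p_i=0$ and put $y_i=ux_i/\sum_jp_j\|x_j\|$. The denominator exceeds $u$, so $y_i\in\mathcal D$. By homogeneity,

$$\sum_ip_i\|y_i\|=u,\qquad \sum_ip_iN(y_i)\le\mathbb EN(g)\quad\text{for every seminorm }N.$$

*Step 2: a Gaussian representation.* Consider the tuples $(\mathbb E[g\phi_i(g)])_i$ with $\phi_i\ge0$ and $\sum_i\phi_i\le1$. They form a compact convex set. Its support function at $(a_i)$ is

$$\mathbb E\max\{0,\max_i\langle a_i,g\rangle\}\ \ge\ \tfrac12\mathbb E\max_i|\langle a_i,g\rangle|\ \ge\ \tfrac12\sum_ip_i\langle a_i,y_i\rangle.$$

So the $\phi_i$ can be chosen with $\mathbb E[g\phi_i(g)]=p_iy_i/2$.

Given $g$, let $V=\pm i$ with probability $(\phi_i(\pm g)+p_i)/4$, and let $V=0$ otherwise. Then

$$\mathbb E[g\mathbf 1_{V=\pm i}]=\pm p_iy_i/8,\qquad \mathbb P(V=i)=\mathbb P(V=-i)\ge p_i/4,\qquad \mathbb E[g\mathbf 1_{V=0}]=0.$$

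Thus $X=\mathbb E[g\mid V]$ is symmetric, $1$-subgaussian and $\mathcal D$-valued, with $\mathbb E\|X\|=u/4$. Proposition B.4 and Lemma B.2 give (8). ∎

## C Means of subgaussian low-rank matrices

**Lemma C.1 (Spectral decay).** *Let $Y$ be a $\sigma$-subgaussian matrix of rank at most $q$. The singular values $s_1\ge s_2\ge\cdots$ of $\mathbb EY$ satisfy*

$$\boxed{s_j\le C\sigma q/\sqrt j\qquad(j>q).}$$

*If $q=1$, then also $s_1s_2\le2\sigma^2$.*

*Proof.* Use singular bases of $\mathbb EY$. The leading $(q+1)\times(q+1)$ submatrix of $Y$ is singular. Its mean is at operator distance $s_{q+1}$ from the singular matrices. By (S4), $s_{q+1}\le C\sigma\sqrt q$. This proves the bound for $q<j\le2q$.

For $j>2q$, let $\bar Y$ be the principal submatrix on indices $q+1,\dots,j$. Its rank is at most $q$, so

$$(j-q)s_j\le\mathbb E\operatorname{tr}\bar Y\le q\,\mathbb E\|\bar Y\|_{\rm op}\le q\big(s_{q+1}+C\sigma\sqrt j\big).$$

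This proves the bound for the remaining $j$.

If $q=1$, then $Y_{11}Y_{22}=Y_{12}Y_{21}$. Taking expectations gives

$$s_1s_2=\operatorname{Cov}(Y_{12},Y_{21})-\operatorname{Cov}(Y_{11},Y_{22})\le2\sigma^2.\qquad∎$$

**Proof of the upper bounds in Theorem 2.1.** Let $M\in(\mathcal K_R-\mathcal K_R)^\flat$. Convexity gives $|M|_{\boldsymbol r}\le2R$. In each block, split the singular value decomposition into the first $r_\rho$ terms, the next $r_\rho$ terms, and the rest. This writes $M=M_1+M_2+M_3$, with $|M_i|\le|M|$ and $M_1,M_2\in2\mathcal K_R$.

Lemma C.1 with $q=2r_\rho$ gives $|(M_3)_\rho|^2\le Cr_\rho^2\Lambda$. Hence $M_3\in C\sqrt\Lambda\,\mathcal C_R$. Proposition B.5 and Lemma B.1(c) now give

$$\mathfrak R\le\mathfrak E\le2\mathsf S\le C\Lambda^{3/2}\mathsf F_R.\qquad∎$$

## D Low-rank imitation and the regret lower bound

### D.1 Linear submodels

**Lemma D.1.** *Let $A:\mathbb R^n\to E$ be linear with range contained in $\mathcal K$. For independent signs $\epsilon$,*

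$$\mathbb E\|A\epsilon\|\le C\big(\|A\|_{\rm op}+\|A\|_{\rm HS}/R\big)\mathfrak R.$$

*Proof.* By homogeneity and (S5), it suffices to show $\mathbb E\|\theta\|\le C\mathfrak R$ when $\theta$ is centered Gaussian on a subspace of $\mathcal K$, with covariance $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le R^2/400$.

Under this prior, the posterior mean is centered Gaussian with covariance $\Sigma^2(I+\Sigma)^{-1}\preceq\Sigma/2$. By Jensen's inequality, every rule has Bayes regret at least

$$(1-2^{-1/2})\,\mathbb Eh(\theta)\ge0.14\,\mathbb E\|\theta\|.$$

The event $|\theta|>R$ has probability at most $1/400$. By (7), Cauchy–Schwarz and (S5), it contributes at most $0.1\,\mathbb E\|\theta\|$. Hence $\mathfrak R\ge0.04\,\mathbb E\|\theta\|$. ∎

### D.2 The imitation prior

Call a block *large* if $r_\rho\ge4$ and *small* otherwise. Put $q_\rho=2\lfloor r_\rho/4\rfloor$ in large blocks and $q_\rho=1$ in small blocks. Always $q_\rho\ge r_\rho/4$. Let $\mathcal K'\subseteq\mathcal K$ be the cone with ranks $q_\rho$, and put $\mathcal K'_R=\mathcal K'\cap R\mathbb B$.

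Let $\mathcal T$ consist of the $M$ with $|M|_{\boldsymbol r}\le R$ whose singular values satisfy, in each block and with $q=q_\rho$,

$$s_{q+1}\le\sqrt q,\qquad \sum_{j>q}s_j^2\le q^2\Lambda,\qquad s_1s_2\le1\ \text{ if the block is small}.$$

The definition of $\mathcal C_R$ and Lemma C.1 give

$$\mathcal C_R\subseteq4\mathcal T,\qquad (\mathcal K'_R)^\flat\subseteq C\mathcal T. \tag{9}$$

**Proposition D.2 (Imitation).** *Let $\alpha=c_0\Lambda^{-1/2}$, with a sufficiently small universal $c_0\le1/8$. For each $M\in\alpha\mathcal T$ there is a law $\mu_M$ on $\mathcal K_R$ such that*

$$\boxed{\mathsf K(\mu_M)\le8|M|^2,\qquad \mathbb E_{\mu_M}\|\theta-M\|\le C\Lambda\,\mathfrak R.}$$

*Proof. Step 1: construction.* Work in singular bases of each block, omitting any zero padding and the subscript $\rho$. Write the block as $\operatorname{diag}(H,T)$, where $H$ holds the first $q$ singular values and $T=\operatorname{diag}(t_1\ge t_2\ge\cdots)$ holds the remaining positive ones. Let $U$ have $q$ columns and independent sign entries, independently across blocks. Define

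$$\theta_\rho=\begin{pmatrix}H&v^\top\\ v&q^{-1}T^{1/2}UU^\top T^{1/2}\end{pmatrix},\qquad v=\begin{cases}0&\text{in a large block},\\ \sqrt{s_1}\,T^{1/2}U&\text{in a small block}.\end{cases}$$

The rank is at most $2q\le r_\rho$ in a large block and at most one in a small block. The diagonal equals that of $M_\rho$. Summing the variances of the other entries gives $\mathbb E|\theta_\rho|^2\le|M_\rho|^2+\|M_\rho\|_*^2/q$. Therefore

$$\mathbb E|\theta|^2\le5\alpha^2R^2. \tag{10}$$

Put $\beta=\max_\rho\|T_\rho U_\rho\|_{\rm op}/q_\rho$. In each block, $|T|\le\alpha q\sqrt\Lambda$ and $\|T\|_{\rm op}\le\alpha\sqrt q$. Replace the signs by Gaussians using (S5). Each term in the maximum then has mean at most $2\alpha\sqrt\Lambda$ and is $\alpha$-Lipschitz. Gaussian concentration and $m\le D$ give $\mathbb E\beta\le Cc_0$.

For small $c_0$, the event $\mathcal G=\{\beta\le1/3,\ |\theta|\le R\}$ thus has probability at least $1/2$. Let $\mu_M$ be the law of $\theta$ given $\mathcal G$.

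*Step 2: information.* Let $\theta'$ be a second draw, built from signs $U'$. The block inner product equals $|H|^2+q^{-2}|U'^\top TU|^2$ in a large block and $(s_1+U'^\top TU)^2$ in a small block. In both cases,

$$0\le\langle\theta_\rho,\theta'_\rho\rangle\le2|H|^2+\operatorname{tr}(U^\top\Gamma U),\qquad \Gamma=2q^{-2}TU'U'^\top T.$$

Fix the signs $U'$ in $\mathcal G$. Then $\|\Gamma\|_{\rm op}\le1/4$ and $\operatorname{tr}\Gamma=2|T|^2/q$. For a vector $u$ of independent signs, Gaussian linearization and $\cosh x\le e^{x^2/2}$ give

$$\mathbb Ee^{u^\top\Gamma u}\le\det(I-2\Gamma)^{-1/2}\le e^{2\operatorname{tr}\Gamma}.$$

Multiplying over columns and blocks yields $\mathbb E_Ue^{\langle\theta,\theta'\rangle}\le e^{4|M|^2}$ for unconditioned $U$. Since $e^{\langle\theta,\theta'\rangle}-1\ge0$, conditioning on $\mathcal G$ at most doubles its mean. Hence

$$\mathbb E_{\mu_M\otimes\mu_M}e^{\langle\theta,\theta'\rangle}\le1+2(e^{4|M|^2}-1)\le e^{8|M|^2}. \tag{11}$$

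Fact (S6) gives the first assertion.

*Step 3: fluctuation.* Conditioning also at most doubles $\mathbb E\|\theta-M\|$, so we use the unconditioned signs. Each piece below is taken simultaneously over all blocks.

The entries $v$ form a linear image of the signs. It occupies one column per small block, so its range lies in $\mathcal K$. Its operator norm is at most $\max\sqrt{s_1s_2}\le\alpha$, the maximum being over small blocks. Its Hilbert–Schmidt norm is at most $R$ by (10). Lemma D.1 bounds its expected seminorm by $C\mathfrak R$. The entries $v^\top$ are handled in the same way.

The rest of $\theta-M$ has entries $q^{-1}\sqrt{t_it_j}\langle U_i,U_j\rangle$ for $i\ne j$, where $U_i$ is row $i$. Color the indices red or blue independently and uniformly. Each pair $(i,j)$ is red–blue with probability $1/4$. By Jensen's inequality, at the cost of a factor four, it suffices to fix a coloring and keep only red rows and blue columns.

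Give index $i$ the level $\min\{\lfloor\log_2(t_1/t_i)\rfloor,\ell_0\}$, where $\ell_0=\lceil\log_2D\rceil$. For each $0\le\ell\le\ell_0$, form two pieces:

- red rows of level $\ell$ against blue columns of level at most $\ell$;
- blue columns of level $\ell$ against red rows of level less than $\ell$.

These $2(\ell_0+1)$ pieces partition the retained entries.

Consider a piece of the first kind, with column set $J$ in a given block, and condition on the blue signs. Its row $i$, written as a vector, is $q^{-1}\sqrt{t_i}\,T_J^{1/2}U_JU_i^\top$. The piece is therefore a linear image $A\epsilon$ of the red signs. In each block its rows lie in a fixed space of dimension at most $q$, so the range of $A$ lies in $\mathcal K$. Different rows use different signs, so

$$\|A\|_{\rm op}=\max_{\rho,i}\ q^{-1}\sqrt{t_i}\,\|T_J^{1/2}U_J\|_{\rm op}.$$

If $\ell<\ell_0$, then $t_i\le2t_j$ for every $j\in J$, and $\|A\|_{\rm op}\le\sqrt2\beta$. If $\ell=\ell_0$, then $t_i\le t_1/D$ and $|T^{1/2}U|^2\le qDt_1$. In that case each term is at most $t_1/\sqrt q\le\alpha$.

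By (10), $\mathbb E\|A\|_{\rm HS}^2\le R^2$. Apply Lemma D.1 and average over the blue signs. The piece has expected seminorm at most $C\mathfrak R$. Pieces of the second kind are treated by exchanging rows and columns. Summing over the $O(\Lambda)$ pieces completes the proof. ∎

**Corollary D.3.** *Let $X$ be symmetric and $1$-subgaussian. If $X$ is $\mathcal C_R$-valued, or if it is $\mathcal K'_R$-valued, then $\mathbb E\|X\|\le C\Lambda^{5/2}\mathfrak R$.*

*Proof.* Let $M\in\mathcal T$ be finitely valued with $\mathbb E|M|^2\le8t$. Given $M$, draw $\theta\sim\mu_{\alpha M}$ and observe $Z=\theta+g$. Every rule satisfies

$$I(\hat\pi;M)\le I(Z;M)\le\mathbb E\,\mathsf K(\mu_{\alpha M})\le64\alpha^2t\le t.$$

Hence, by (7),

$$\alpha\big(\mathbb Eh(M)-f_M(t)\big)\le\mathbb EL(\alpha M,\hat\pi)\le\mathbb EL(\theta,\hat\pi)+\mathbb E\|\theta-\alpha M\|. \tag{12}$$

Taking nearly minimax rules gives $\mathsf J(\mathcal T)\le C\Lambda^{3/2}\mathfrak R$. Now apply Proposition B.4, (9) and Lemma B.2. ∎

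### D.3 Proof of the lower bound in Theorem 2.1

*From a packing to a subgaussian vector.* Take $2^k$ points of $\sqrt k\mathbb B$ with separation $\varepsilon>0$, and apply Lemma B.3 to their uniform law. It gives $\operatorname{Ent}(V)\le k/4<k\log2$, so some cell contains at least two points. Let $Y,Y'$ be independent and uniform on that cell. They are $\sigma_0$-subgaussian, and

$$\mathbb E\|Y-Y'\|\ge\varepsilon/2. \tag{13}$$

*The core.* If the packing lies in $\mathcal C_R$, apply Corollary D.3 to $(Y-Y')/(2\sigma_0)$. This gives $\mathsf F(\mathcal C_R)\le C\Lambda^{5/2}\mathfrak R$.

*The cone.* Put $r''_\rho=\max\{1,\lfloor r_\rho/4\rfloor\}$, so that $r_\rho\le7r''_\rho$. By the singular value decomposition and Lemma B.1(c), it suffices to treat packings in $\mathcal K_R$ with ranks at most $r''_\rho$.

In each small block, use singular bases of $\mathbb EY_\rho$. Define three orthogonal projections that sum to the identity:

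- $P_1$ keeps all large blocks and the first row of each small block;
- $P_2$ keeps the rest of the first column of each small block;
- $P_3$ keeps the remaining corner of each small block.

For $i=1,2$, the vector $P_i(Y-Y')/(2\sigma_0)$ is symmetric, $1$-subgaussian and $\mathcal K'_R$-valued. Corollary D.3 applies to it.

The blocks of $P_3(Y-Y')$ may have rank two. To restore rank one, take independent fair bits $b_\rho$ and set

$$X_\rho=b_\rho(P_3Y)_\rho-(1-b_\rho)(P_3Y')_\rho.$$

Then $X\in2\mathcal K'_R$. Exchanging $Y$ with $Y'$ and $b$ with $1-b$ shows that $X$ is symmetric.

Given $b$, the vector $X$ is $\sigma_0$-subgaussian with block means $(2b_\rho-1)(P_3\mathbb EY)_\rho$. By Lemma C.1, each of these has norm at most $C\sqrt\Lambda$. They lie in orthogonal blocks and carry independent signs, so $X$ is $C\sqrt\Lambda$-subgaussian.

Finally, $\mathbb E[X\mid Y,Y']=P_3(Y-Y')/2$. Jensen's inequality and Corollary D.3, applied to $X/(C\sqrt\Lambda)$, give

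$$\mathbb E\|P_3(Y-Y')\|\le2\mathbb E\|X\|\le C\Lambda^3\mathfrak R.$$

Together with (13), this proves $\mathsf F(\mathcal K_R)\le C\Lambda^3\mathfrak R$ and completes (4).

*General seminorms.* A finite $1/2$-net of the dual unit ball shows that every seminorm is within a factor two of one induced by a finite policy class. The quantities $\mathsf F_R$, $\mathfrak E$ and $\mathsf S$ are monotone and homogeneous in the seminorm. This proves the last assertion. ∎

## E Proofs for the policy-class results

**Proof of Theorem 3.1.** The estimator $Z$ gives $\mathfrak R\le\mathbb E\|g\|=2w$.

For the lower bound, let $W$ be optimal for $g$ with probability $1/2$, and an independent uniform policy otherwise. Put $Y=\mathbb E[g\mid W]$. Then $Y$ is centered and $1$-subgaussian, and

$$\mathbb E\|Y\|\ge\mathbb Eh(Y)\ge\mathbb E\langle\gamma_W,g\rangle=w/2.$$

Each value of $W$ has probability at least $1/(2\#\Pi)$, so (S2) gives $|Y|\le2\sqrt{\log\#\Pi}$. Multiply $Y$ by an independent sign and by $\min\{1,r/(2\sqrt{\log\#\Pi})\}$. The result lies in $r\mathbb B=\mathcal C_\infty$, and Corollary D.3 applies. ∎

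**Proof of Proposition 3.2.** Let $y_i(x)$ be $n^{-1/2}$ times the trace of the $i$th diagonal block. These functionals are orthonormal, and $\|x\|=2\sum_i|y_i(x)|$. Thus $w=k\sqrt{2/\pi}$.

Also $\|x\|\le2n^{-1/2}\|x\|_*$. So $N=4rn^{-1/2}\|\cdot\|_{\rm op}$ dominates the loss on $\mathcal K-\mathcal K$. Since $\mathbb E\|g\|_{\rm op}\le2\sqrt d$, we get $\mathfrak R\le2\mathsf S\le16r\sqrt k$.

Suppose $\|x\|\le\lambda|x|$ on a set $A$. Volume comparison in $\mathbb R^k$ bounds the separation of $2^j$ points in $A\cap\sqrt j\mathbb B$ by

$$2\lambda\sqrt j\,\min\{1,(2^{j/k}-1)^{-1}\}\le C\lambda\sqrt k.$$

On $\mathcal K$, take $\lambda=2\sqrt{r/n}$. On $\varrho\mathbb B$, take $\lambda=2\sqrt k$ and also use the diameter bound $4\varrho\sqrt k$. This proves both upper bounds on $\mathsf F$.

The Gilbert–Varshamov bound supplies $2^j$ sign vectors, with $j\ge\max\{1,ck\}$, at pairwise Hamming distance at least $ck$. Scale their gradients to Euclidean norm $\min\{\varrho,\sqrt j\}$. This gives the lower bound on $\mathsf F(\varrho\mathbb B)$. ∎

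**Proof of Corollary 3.3.** For permutations, a union bound and greedy row-by-row assignment give $w\asymp d\sqrt{\log d}$. Moreover $\log\#\Pi\le d\log d$, and $4r\|\cdot\|_{\rm op}$ dominates the loss on $\mathcal K-\mathcal K$. Part 1 follows from (5) and $\mathfrak R\le2\mathsf S\le16r\sqrt d$.

For two policies the seminorm factors through a line. Hence $\mathsf F(A)\asymp\sup_{A\cap\mathbb B}\|x\|$ for balanced $A$. Note that $\mathcal K_R\cap\mathbb B\subseteq\mathcal C_R$. For $R\ge1$,

$$\mathcal C_R\cap\mathbb B=\{|x|\le1,\ \|x\|_*\le R\sqrt r\}.$$

The largest trace on this set is $\min\{\sqrt d,R\sqrt r\}$, and the set contains $r^{-1/2}\operatorname{diag}(I_r,0)$. Part 2 follows from (4). ∎

## F Support budgets and the MDP transfer

For $J\subseteq B$ with $\#J\le s$, let $E_J$ be the sum of the blocks in $J$ and those outside $B$. The game on $\mathcal K_R\cap E_J$ has regret at most $\mathfrak R^s$. The earlier proofs use only $\dim E\le D$. Their lower bounds therefore hold inside each $E_J$, with $\mathfrak R^s$ in place of $\mathfrak R$.

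### F.1 Heavy and light blocks

**Lemma F.1.** *Let $Y\in\Sigma_u$ be $\sigma_0$-subgaussian, with $u\le2s$ and $|Y|_{\boldsymbol r}\le2R$. Then $\mathbb EY=M^{\rm h}+M^{\rm l}$, where the summands occupy disjoint blocks, $M^{\rm h}\in\Sigma_{2u}$ and $M^{\rm l}\in C\sqrt\Lambda\,\mathcal L$.*

*Proof.* Put $M=\mathbb EY$ and $p_\rho=\mathbb P(Y_\rho\ne0)$, so that $\sum_{\rho\in B}p_\rho\le u$. Let $M^{\rm l}$ keep the blocks of $B$ with $p_\rho\le1/2$. At most $2u$ blocks of $B$ remain.

For a light block with $p_\rho>0$, apply (S2) to $\{Y_\rho\ne0\}$. This gives $(p_\rho^{-1}-1)|M_\rho|\le\sigma_0\sqrt{2\log(1/p_\rho)}$. Treating $p_\rho\ge m^{-2}$ and $p_\rho<m^{-2}$ separately, we obtain

$$|M_\rho|\le C\sqrt\Lambda\,(p_\rho+1/m).$$

Also $|M_\rho|_{\boldsymbol r}\le(p_\rho\,\mathbb E|Y_\rho|_{\boldsymbol r}^2)^{1/2}$, and these bounds sum over $B$ to at most $2R\sqrt u$. Together with $|M|_{\boldsymbol r}\le2R$, this verifies all four conditions. ∎

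### F.2 Proof of Theorem 4.1

*Upper bound.* Apply Proposition B.5 to $\mathcal K_R\cap\Sigma_s$, and Lemma F.1 with $u=2s$. Split $M^{\rm h}$ into four groups of blocks, each in $\Sigma_s$. Split each group into three parts as in Appendix C. With $M^{\rm l}$ there are thirteen summands, and Lemma B.1(c) applies with $\lambda=C\sqrt\Lambda$.

*Lower bound for $s\le7$.* There are at most $2^{k_0}$ patterns $J$, for an integer $k_0\le C\Lambda$. Let $A$ be $\mathcal K_R$ or $\mathcal C_R$, and consider $2^k$ points in $A\cap\Sigma_s\cap\sqrt k\mathbb B$. If $k\le2k_0$, use Lemma B.1(a). Otherwise at least $2^{k-k_0}$ of the points lie in one $E_J$, and $k-k_0\ge k/2$. In both cases the separation is at most $C\sqrt\Lambda\max_J\mathsf F(A\cap E_J)$.

For $x\in\mathcal L$, each nonzero block divided by $|x_\rho|+|x_\rho|_{\boldsymbol r}/R$ lies in $\mathcal C_R\cap\mathbb B$. Hence $\|x\|\le2s\max_J\mathsf F(\mathcal C_R\cap E_J)$. Theorem 2.1, applied in each $E_J$, finishes this case.

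*Lower bound for $s\ge8$.* Let $\mathcal T'$ consist of the sums $M=M^{\rm h}+M^{\rm l}$ on disjoint blocks, with $M^{\rm h}\in\mathcal T\cap\Sigma_{s/2}$ and $M^{\rm l}\in\mathcal L$. We first prove

$$\mathsf J(\mathcal T')\le C\Lambda^{5/2}\mathfrak R^s. \tag{14}$$

*Step 1: sparsification.* For each nonzero block of $M^{\rm l}$, draw an independent bit $b_\rho$ with mean

$$p_\rho=\min\big\{1,\ \tfrac18\big(|M_\rho|+\sqrt s\,|M_\rho|_{\boldsymbol r}/R\big)\big\}.$$

Put $y_\rho=b_\rho M_\rho/p_\rho$ on these blocks and $y_\rho=0$ elsewhere. The definition of $\mathcal L$ gives

$$\sum_\rho p_\rho\le s/4,\qquad |y_\rho|\le8,\qquad \mathbb E|y|_{\boldsymbol r}^2\le9R^2.$$

Condition on $\{\sum b_\rho\le s/2,\ |y|_{\boldsymbol r}\le6R\}$, which has probability at least $1/4$. Then $\widetilde M=M^{\rm h}+y$ lies in $32\mathcal T\cap\Sigma_s$.

Put $a=\alpha/32$ and draw $\theta\sim\mu_{a\widetilde M}$, using singular bases fixed by $M$. Zero blocks stay zero, so $\theta\in\mathcal K_R\cap\Sigma_s$. Call its law $\nu_M$.

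*Step 2: information.* Two draws $\widetilde M,\widetilde M'$ agree on their common nonzero blocks, and only those blocks contribute to $\langle\theta,\theta'\rangle$. The calculation leading to (11) therefore bounds the conditional mean of $e^{\langle\theta,\theta'\rangle}$ by $e^{8a^2\langle\widetilde M,\widetilde M'\rangle}$.

For unconditioned bits, a light block contributes the factor

$$1+p_\rho^2\big(e^{8a^2|M_\rho|^2/p_\rho^2}-1\big)\le e^{16a^2|M_\rho|^2},$$

because the exponent on the left is at most one. Conditioning both sets of bits multiplies the excess over one by at most $16$. So (S6) gives

$$\mathsf K(\nu_M)\le\log\big(1+16(e^{16a^2|M|^2}-1)\big)\le256a^2|M|^2\le|M|^2/8.$$

*Step 3: fluctuation.* Removing the conditioning and symmetrizing gives

$$\mathbb E\|\widetilde M-M\|\le8\,\mathbb E\Big\|\sum_\rho\epsilon_\rho y_\rho\Big\|,$$

with unconditioned bits on the right. Given the bits, split the active blocks into at most $1+\sum b_\rho/s$ groups of size at most $s$. The signed sum over one group, divided by $8+|y|_{\boldsymbol r}/R$, is symmetric and $1$-subgaussian, and it lies in some $\mathcal C_R\cap E_J$.

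Both $1+\sum b_\rho/s$ and $8+|y|_{\boldsymbol r}/R$ have bounded second moments. Corollary D.3 and Cauchy–Schwarz give $\mathbb E\|\widetilde M-M\|\le C\Lambda^{5/2}\mathfrak R^s$. With Proposition D.2,

$$\mathbb E_{\nu_M}\|\theta-aM\|\le C(\Lambda+a\Lambda^{5/2})\mathfrak R^s.$$

The argument for (12), with $a$ and $\nu_M$ in place of $\alpha$ and $\mu_{\alpha M}$, proves (14).

*Step 4: packings.* By Lemma F.1 and (9), each of the sets

$$\mathcal K'_R\cap\Sigma_{s/4},\qquad \mathcal C_R\cap\Sigma_{s/4},\qquad \mathcal L$$

has its subgaussian hull inside $C\sqrt\Lambda\,\mathcal T'$. For $\mathcal L$ this follows from convexity. By Proposition B.4 and (14), a symmetric $1$-subgaussian vector in any one of these sets has expected seminorm at most $C\Lambda^4\mathfrak R^s$.

Since $s\le15\lfloor s/8\rfloor$, Lemma B.1(c) reduces the first two Fano bounds to packings in $\Sigma_{s/8}$. The symmetric vectors built from such packings in Appendix D.3 lie in $\Sigma_{s/4}$. That argument loses at most a further factor $C\sqrt\Lambda$. For a packing of $\mathcal L$, use $(Y-Y')/(2\sigma_0)$ directly. Thus $\mathsf F^s_R\le C\Lambda^{9/2}\mathfrak R^s$. ∎

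### F.3 Proof of Corollary 4.2

We use two results of Anonymous (2027). Its Theorem 2.4 identifies the limiting oracle-local regret with the value of (1) for the whitened tangent cone and the tied gradients. Its Theorem C.5 describes that cone as follows.

- The nuisance component is free.
- In an active block, the corner orthogonal to the row and column spaces of the center has rank at most the unused rank budget. The other entries are free.
- Inactive blocks obey their rank budgets, and the number of nonzero ones is at most the unused support budget.

Separable whitening multiplies each block by invertible matrices on the left and right. This preserves the bounded-rank variety, so it maps each tangent cone to another of the same form.

Collect the free coordinates in a one-row block, keep each corner as its own block, and let $B$ be the inactive blocks. Discard blocks forced to vanish, since their observations are pure noise. If no support budget remains, take $B=\varnothing$ and $s=1$. Theorem 4.1 now applies.

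Finally, enlarging the Fisher form shrinks both the parameter set and the noise covariance in the original coordinates, so it cannot increase the value. Multiplying the form by $\kappa^2$ divides the value by $\kappa$. These two facts give the second assertion. ∎
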